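\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\labelenumi}{\rm(\roman{enumi})}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bar x}
\newcommand{\hO}{\widehat\Omega}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\ang}[1]{\langle #1\rangle}

\begin{document}

\title{Extremality of sets under continuous deformations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known extensions of the \emph{extremal principle} to general nonlinear perturbations separate the perturbed sets rather than the given ones. We prove an extremal principle for the given sets. It holds for arbitrary closed subsets of an Asplund space and all compact continuous deformations, hence for all continuous deformations in finite dimensions. It uses \emph{normals of order $k$}, which are related to saddle points of index at most $k$ as Fr\'echet normals are to minimizers. Deformations of rank $m\ge1$ produce separating normals of order $m-1$, and this order is optimal for every $m$. We also obtain a dual criterion for transversality with continuous dependence on parameters, and a multiplier rule for an arbitrary closed target set with data differentiable only at the solution.
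\end{abstract}

\noindent\textbf{AMS classification:} 49J52; 49J53; 58E05; 90C46

\section{Introduction and preliminaries}

The \emph{extremal principle} of Kruger and Mordukhovich \cite{KM} takes the place of the separation theorem when convexity is absent, and much of the dual calculus of variational analysis rests on it; see \cite{Mor}. Its hypothesis is that several sets can be pulled apart by arbitrarily small translations. This paper determines what remains true when translations are replaced by continuous deformations.

Throughout, $n>1$ and $\Omega_1,\ldots,\Omega_n$ are closed subsets of a Banach space $X$ with a common point $\bx$. Recall that $x^*\in X^*$ is a \emph{Fr\'echet $\eps$-normal} to $\Omega$ at $x\in\Omega$ if
\begin{equation}\label{FN}
\limsup_{\Omega\ni u\to x,\ u\ne x}\frac{\ang{x^*,u-x}}{\|u-x\|}\le\eps .
\end{equation}
The case $\eps=0$ defines the Fr\'echet normal cone.

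\begin{theorem}[Extremal principle]\label{EP}
Let $X$ be Asplund. Suppose that, for some $\rho>0$, there are arbitrarily small vectors $a_1,\ldots,a_n$ with $\bigcap_{i=1}^n(\Omega_i-a_i)\cap B_\rho(\bx)=\emptyset$. Then, for any $\eps>0$, there exist $x_i\in\Omega_i\cap B_\eps(\bx)$ and Fr\'echet $\eps$-normals $x_i^*$ to $\Omega_i$ at $x_i$ $(i=1,\ldots,n)$ such that
\begin{equation}\label{sep}
\sum_{i=1}^nx_i^*=0,\qquad \sum_{i=1}^n\|x_i^*\|=1 .
\end{equation}
\end{theorem}

This statement characterizes Asplund spaces, and in such spaces it has an equivalent formulation with Fr\'echet normal cones; see \cite{MS} and \cite[Theorem~2.20]{Mor}. Its hypothesis can be weakened to \emph{approximate stationarity} \cite{Kru}. Recent refinements of the translation model can be found in \cite{CK,CKT2}.

Translations are too rigid for some problems. Mordukhovich, Treiman and Zhu \cite{MTZ} allowed perturbations described by set-valued mappings, and Cuong, Kruger and Thao \cite{CKT} allowed arbitrary families of sets. Here is a simplified form of the main result of \cite{CKT}.

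\begin{theorem}[Extremal principle: families of sets]\label{EPF}
Let $\Xi_1,\ldots,\Xi_n$ be families of closed subsets of an Asplund space. Suppose that, for some $\rho>0$, there are sets $A_i\in\Xi_i$ passing arbitrarily close to $\bx$ with $\bigcap_{i=1}^nA_i\cap B_\rho(\bx)=\emptyset$. Then, for any $\eps>0$, there exist $A_i\in\Xi_i$, $x_i\in A_i\cap B_\eps(\bx)$ and Fr\'echet $\eps$-normals $x_i^*$ to $A_i$ at $x_i$ satisfying \eqref{sep}.
\end{theorem}

The price of this generality is that the normals belong to the perturbed sets $A_i$. A translation preserves normals, but a small continuous deformation can turn them in any direction. For families of deformed copies of $\Omega_1,\ldots,\Omega_n$, Theorem~\ref{EPF} therefore gives no condition on the sets one started with. Our aim is to find such a condition.

Put $\hO:=\Omega_1\times\cdots\times\Omega_n$, $\hat x:=(\bx,\ldots,\bx)$ and
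\[
L:X^n\to X^{n-1},\qquad Lu:=(u_1-u_n,\ldots,u_{n-1}-u_n).
\]

\begin{definition}[Deformations]
A \emph{deformation} is a mapping $h:\hO\to X^n$ of the form $h(u)=(h_1(u_1),\ldots,h_n(u_n))$ with continuous $h_i:\Omega_i\to X$. Its \emph{size} is $|h|:=\sup_{u\in\hO}\|u-h(u)\|$. Its \emph{rank} is the dimension of the affine hull of the set of relative displacements $\{L(u-h(u))\mid u\in\hO\}$. It is \emph{compact} if this set is relatively compact. We write $\mathcal D_m$ for the class of deformations of rank at most $m$, and $\mathcal D_\infty$ for the class of compact deformations.
\end{definition}

\begin{definition}[Extremality and stationarity: deformations]\label{DE}
Let $m\in\{0,1,\ldots,\infty\}$. The collection $\{\Omega_1,\ldots,\Omega_n\}$ is
\begin{enumerate}
\item \emph{$m$-extremal} at $\bx$ if, for some $\rho\in(0,+\infty]$, there are deformations $h\in\mathcal D_m$ of arbitrarily small size with $\bigcap_{i=1}^nh_i(\Omega_i)\cap B_\rho(\bx)=\emptyset$;
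\item \emph{approximately $m$-stationary} at $\bx$ if, for any $\eps>0$, there exist $\rho\in(0,\eps)$, $x_i\in\Omega_i\cap B_\eps(\bx)$ and $h\in\mathcal D_m$ with $|h|<\eps\rho$ and $\bigcap_{i=1}^n(h_i(\Omega_i)-x_i)\cap(\rho\B)=\emptyset$.
\end{enumerate}
\end{definition}

Clearly (i) implies (ii). The class $\mathcal D_0$ consists of the translations, so $m=0$ gives the conventional properties. If $\dim X=d$, every deformation belongs to $\mathcal D_{(n-1)d}$.

There is a known obstacle. Intersection theorems for continuous images depend on fixed point arguments, and these do not combine with the usual normal cones. Answering a question of Sussmann, Bressan \cite{Bre} constructed two closed sets in $\R^4$ that meet at a single point, although a Boltyanskii cone to one is strongly transversal to the Clarke tangent cone to the other. Sussmann \cite{Sus} deduced that topological versions of the maximum principle can fail with the Clarke normal cone, and hence with the limiting one.

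We overcome this obstacle by admitting normals generated by saddle points. They form an increasing scale indexed by an \emph{order} $k$, and order $0$ gives exactly \eqref{FN}. The main result, Theorem~\ref{main}, states that \emph{approximate $m$-stationarity implies the conclusion of Theorem~\ref{EP} with normals of order $\max\{m-1,0\}$ to the original sets}. The sets are only assumed closed. Thus, the conventional conclusion survives for rank one. Example~\ref{sharp} shows that, for every $m\ge2$, neither normals of order $m-2$ nor Clarke normals suffice.

Detecting critical points through the local topology of sublevel sets goes back to Morse \cite{Morse}. On finite-dimensional manifolds, the cohomological form of this idea is the \emph{microsupport} of Kashiwara and Schapira \cite{KS}. Its grading by degree, the \emph{truncated microsupport} \cite{KMS}, is the closest predecessor of our scale of normals and suggested it. Vichery \cite{Vic} used the microsupport to define a subdifferential, and Campa and Degiovanni \cite{CD} introduced a convex normal cone adapted to critical point theory. The sheaf-theoretic calculus relies on local compactness, and we do not use it. Our main tool is an Ekeland-type principle for families of compact sets, Lemma~\ref{loc}, which produces saddle points without any Palais--Smale condition.

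Products carry the maximum norm unless stated otherwise. The symbols $B_\delta(x)$, $\overline B_\delta(x)$ and $\B$ denote open balls, closed balls and the open unit ball, and $N^C_\Omega(x)$ is the Clarke normal cone \cite{Cla}. The Lipschitz modulus $\operatorname{lip}r(x)$ is the infimum of the Lipschitz constants of $r$ on neighbourhoods of $x$. The closed $j$-dimensional disc is $D^j$; in particular, $D^0$ is a point and $\partial D^0=\emptyset$. A \emph{polyhedron} is a space homeomorphic to a finite simplicial complex. An open subset of a polyhedron has locally finite triangulations refining any given open cover. Spaces $C(P,A)$ of continuous mappings carry the distance induced by the supremum norm $\|\cdot\|_\infty$.

We use the Ekeland variational principle in the following form. If $\Phi$ is continuous and bounded below on a complete metric space, then, for any starting point $w_0$ and \emph{slope} $\lambda>0$, there is a $w$ with $\Phi(w)+\lambda d(w,w_0)\le\Phi(w_0)$ and $\Phi(w')\ge\Phi(w)-\lambda d(w',w)$ for all $w'$. We also need the next two facts; see \cite[Theorem~2.3]{CF} and \cite[Chapter~II]{DGZ}, respectively.

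\begin{lemma}\label{Asp}
\begin{enumerate}
\item If $X$ is Asplund, there is a family $\mathcal A$ of products $V\times Z$ of closed separable subspaces $V\subset X$, $Z\subset X^*$ with the following properties: every separable subset of $X\times X^*$ lies in a member of $\mathcal A$; the closure of the union of an increasing sequence in $\mathcal A$ belongs to $\mathcal A$; and, for each $V\times Z\in\mathcal A$, restriction to $V$ is an isometry of $Z$ onto $V^*$.
\item A Banach space with separable dual has a norm $|\cdot|$ which is continuously Fr\'echet differentiable away from zero and satisfies $\|\cdot\|\le|\cdot|\le2\|\cdot\|$.
\end{enumerate}
\end{lemma}

Section~\ref{S2} introduces the normals and characterizes their absence in primal terms. Section~\ref{S3} proves a generalized separation theorem for continuously parametrized intersections. Section~\ref{S4} contains the extremal principle, the examples showing its sharpness, and an application.

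\section{Normals of higher order}\label{S2}

In this section, $\Omega$ is a closed subset of an arbitrary Banach space $X$, and $k\ge0$ is an integer.

Let $G\subset H\subset X$. A \emph{$j$-cell} in the pair $(H,G)$ is a continuous mapping $\gamma:D^j\to H$ with $\gamma(\partial D^j)\subset G$. For $j\le k$, the cell is \emph{$k$-removable} in $(H,G)$ if there is a continuous $\gamma':D^j\to G$ which agrees with $\gamma$ on $\partial D^j$ and, when $j<k$, is homotopic to $\gamma$ in $H$ relative to $\partial D^j$. No homotopy is required when $j=k$. Inclusions between pairs are understood componentwise.

\begin{definition}[Normals of order $k$]\label{DN}
Let $x\in\Omega$.
\begin{enumerate}
\item Given a continuous $f:X\to\R$, put $H_\rho:=\Omega\cap B_\rho(x)$ and $G_\rho:=\{u\in H_\rho\mid f(u)<f(x)\}$. The point $x$ is \emph{$k$-regular} for $f$ on $\Omega$ if, for any $\rho>0$, there is a $\rho'\in(0,\rho)$ such that every cell of dimension at most $k$ in $(H_{\rho'},G_{\rho'})$ is $k$-removable in $(H_\rho,G_\rho)$. Otherwise, $x$ is \emph{$k$-critical}.
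\item For $\eps\ge0$, the set $N^{k,\eps}_\Omega(x)$ of \emph{$\eps$-normals of order $k$} consists of all $x^*\in X^*$ such that $x$ is $k$-critical for $r-x^*$ on $\Omega$, for some continuous $r:X\to\R$ with $\operatorname{lip}r(x)\le\eps$.
\end{enumerate}
\end{definition}

These sets increase with $k$ and $\eps$, and $\lambda N^{k,\eps}_\Omega(x)=N^{k,\lambda\eps}_\Omega(x)$ for $\lambda>0$. We put $N^{\infty,\eps}_\Omega(x):=\bigcup_kN^{k,\eps}_\Omega(x)$. If $\dim X<\infty$, the cone $\overline N{}^k_\Omega(x)$ consists of the limits of sequences $x_l^*\in N^{k,\eps_l}_\Omega(x_l)$ with $\Omega\ni x_l\to x$ and $\eps_l\to0$.

\begin{remark}
A point is $0$-critical exactly when it is a local minimizer on $\Omega$. Hence, every $x^*\in N^{0,\eps}_\Omega(x)$ satisfies \eqref{FN}. Conversely, \eqref{FN} gives a bounded nondecreasing function $\mu\ge0$ with $\mu(0+)=0$ and $\ang{x^*,u-x}\le(\eps+\mu(\|u-x\|))\|u-x\|$ on $\Omega$, and one can take $r(u):=\eps\|u-x\|+\int_0^{2\|u-x\|}\mu(t)\,dt$. Thus, $N^{0,\eps}_\Omega(x)$ is the set of Fr\'echet $\eps$-normals, and $\overline N{}^0_\Omega(x)$ is the limiting normal cone.
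\end{remark}

Fix an $x^*\in X^*$. Let $\mathcal F_\beta$ be the class of functions $f:X\to\R$ for which $f+x^*$ is Lipschitz with constant $\beta$. It is stable under finite maxima and minima and under addition of constants. We write $[f<0]$ for $\{u\in\Omega\mid f(u)<0\}$, and similarly for other inequalities.

\begin{lemma}[Localization]\label{loc}
Let $0\le\beta<\alpha$, let $f\le g$ belong to $\mathcal F_\beta$, and let $\mathcal K$ be a family of compact subsets of $\Omega$. Suppose that $[f<0]$ contains a member of $\mathcal K$, while $[g<0]$ does not. Then there exist $\varphi\in\mathcal F_\alpha$ and $x\in\cl[f<0\le g]$ such that $f\le\varphi\le g$, $\varphi(x)=0$, the set $[\varphi<0]$ contains no member of $\mathcal K$, and $[\varphi<0]\cup B_\delta(x)$ contains one for every $\delta>0$.
\end{lemma}

\begin{proof}
Call a function $\psi$ \emph{good} if $[\psi<0]$ contains a member of $\mathcal K$, and \emph{bad} otherwise. Fix $\beta=\beta_0<\beta_1<\cdots<\alpha$. Starting from $f_0:=f$ and $g_0:=g$, we construct good functions $f_l$ and bad functions $g_l$ in $\mathcal F_{\beta_l}$ such that
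\[
f_l\le f_{l+1}\le g_{l+1}\le g_l,\qquad g_{l+1}-f_{l+1}\le2^{-l}\alpha,
\]
and $f_{l+1}=g_{l+1}$ outside a ball of radius $2^{1-l}$.

Given $f_l$ and $g_l$, set $\eta:=2^{-l}(\beta_{l+1}-\beta_l)$. The function $\max\{f_l,g_l-j\eta\}$ is bad for $j=0$. On any compact set it equals $f_l$ for large $j\in\N$, so it is eventually good. Two consecutive terms give a good $f'$ and a bad $g'$ in $\mathcal F_{\beta_l}$ with $f_l\le f'\le g'\le g_l$ and $g'\le f'+\eta$. Take $K\in\mathcal K$ with $K\subset[f'<0]$. For $p\in K$, define
\[
c_p(u):=g'(p)-2\eta+\beta_{l+1}\|u-p\|-\ang{x^*,u-p}.
\]
Then $c_p<f'$ near $p$. Moreover, $c_p(u)-g'(u)\ge(\beta_{l+1}-\beta_l)\|u-p\|-2\eta$, so $c_p\ge g'$ outside $B_{2^{1-l}}(p)$. Choose $p_1,\ldots,p_N\in K$ with $\min_jc_{p_j}<f'$ on $K$, and consider the decreasing sequence
\[
\psi_j:=\max\bigl\{f',\min\{g',c_{p_1},\ldots,c_{p_j}\}\bigr\}\in\mathcal F_{\beta_{l+1}}\qquad(j=0,\ldots,N).
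\]
The function $\psi_0=g'$ is bad, and $\psi_N$ is good because it equals $f'$ on $K$. If $\psi_j$ is the first good term, then $f_{l+1}:=\psi_j$ and $g_{l+1}:=\psi_{j-1}$ have the required properties.

Both sequences converge uniformly to a function $\varphi\in\mathcal F_\alpha$. It is bad, since a compact subset of $[\varphi<0]$ lies in $[g_l<0]$ for large $l$. The sets $E_l:=[f_l<0\le g_l]$ are nonempty, because $f_l$ is good and $g_l$ is bad. They decrease and their diameters tend to zero, so their closures have a unique common point $x$. From $f_l(x)\le0\le g_l(x)$ we get $\varphi(x)=0$. Finally, $[f_l<0]\subset[\varphi<0]\cup E_l$, and $E_l\subset B_\delta(x)$ for large $l$.
\end{proof}

The next lemma records the classical induction over skeleta; cf.\ \cite{Mic}.

\begin{lemma}\label{skel}
Let $T$ be a locally finite simplicial complex of dimension at most $k$, and let $\gamma:|T|\to X$ be continuous. Suppose that pairs $(H_\sigma,G_\sigma)\subset(H'_\sigma,G'_\sigma)$ are assigned to each simplex $\sigma$ so that
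\begin{enumerate}
\item $\gamma(\sigma)\subset H_\sigma$;
\item $(H'_\tau,G'_\tau)\subset(H_\sigma,G_\sigma)$ for every proper face $\tau$ of $\sigma$;
\item every cell of dimension $\dim\sigma$ in $(H_\sigma,G_\sigma)$ is $k$-removable in $(H'_\sigma,G'_\sigma)$.
\end{enumerate}
Let $T_0$ be a possibly empty subcomplex with $\gamma(\sigma)\subset G_\sigma$ for $\sigma\in T_0$. Then there is a continuous $\gamma':|T|\to X$ with $\gamma'=\gamma$ on $|T_0|$ and $\gamma'(\sigma)\subset G'_\sigma$ for all $\sigma$. On the $(k-1)$-skeleton, $\gamma$ and $\gamma'$ are joined by a homotopy which is stationary at the points of $|T_0|$ and maps each $\sigma\times[0,1]$ into $H'_\sigma$.
\end{lemma}

\begin{proof}
Use the stationary homotopy on $T_0$. Let $\sigma\notin T_0$, and suppose that the construction is done on its proper faces. The set $(\sigma\times\{0\})\cup(\partial\sigma\times[0,1])$ is a disc with boundary $\partial\sigma\times\{1\}$. By (i) and (ii), $\gamma$ and the homotopy already built define on it a cell in $(H_\sigma,G_\sigma)$. By (iii), $\gamma'$ extends from $\partial\sigma$ to a mapping $\sigma\to G'_\sigma$. If $\dim\sigma<k$, the extension can be chosen so that the resulting mapping of $\partial(\sigma\times[0,1])$ is null-homotopic in $H'_\sigma$. It then extends over $\sigma\times[0,1]$.
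\end{proof}

We now obtain a counterpart of the microlocal Morse lemma \cite[Corollary~5.4.19]{KS} that needs no properness assumption.

\begin{lemma}\label{morse}
Let $W\subset X$ be open, and let $x^*\notin N^{k,\alpha}_\Omega(u)$ for all $u\in\Omega\cap W$. Let $0\le\beta<\alpha$, let $f\le g$ belong to $\mathcal F_\beta$, and suppose that $\cl[f<0\le g]\subset W$. Then every cell of dimension at most $k$ in $(H,G):=(W\cap[f<0],\,W\cap[g<0])$ is $k$-removable in $(H,G)$.
\end{lemma}

\begin{proof}
Suppose that a $j$-cell $\gamma$ is not. Let $\Gamma$ consist of the continuous mappings $D^j\to H$ which agree with $\gamma$ on $\partial D^j$ and, if $j<k$, are homotopic to $\gamma$ in $H$ relative to $\partial D^j$. Let $\mathcal K$ be the family of their images. No member of $\mathcal K$ lies in $[g<0]$. Choose $\eta>0$ with $f+\eta<0$ on $\gamma(D^j)$, and apply Lemma~\ref{loc} to $\min\{f+\eta,g\}$ and $g$. We obtain $\varphi\in\mathcal F_\alpha$ and a point $x\in\Omega\cap W$ with $f(x)\le-\eta$. In particular, $H$ is a neighbourhood of $x$ in $\Omega$.

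By assumption, $x$ is $k$-regular for $\varphi$. In the notation of Definition~\ref{DN} for $\varphi$, there are radii $\rho_0<\cdots<\rho_{k+1}$ such that $H_{\rho_{k+1}}\subset H$ and all cells of dimension at most $k$ in $(H_{\rho_i},G_{\rho_i})$ are $k$-removable in $(H_{\rho_{i+1}},G_{\rho_{i+1}})$. Take $\gamma_1\in\Gamma$ with image in $[\varphi<0]\cup B_{\rho_0}(x)$, and triangulate $D^j$ so that each simplex is mapped into one of these two sets. Let $T$ consist of the simplices mapped into $B_{\rho_0}(x)$, and $T_0$ of those mapped into both sets. Apply Lemma~\ref{skel}, assigning to an $i$-simplex the pairs with radii $\rho_i$ and $\rho_{i+1}$.

The modification of $\gamma_1$ on $|T|$, and the homotopy if $j<k$, leave unchanged every simplex mapped into $[\varphi<0]$. They therefore extend trivially to the simplices outside $T$. They also leave $\partial D^j$ unchanged, since $\varphi\le g$. The result is a member of $\Gamma$ with image in $[\varphi<0]$, contrary to the choice of $\varphi$.
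\end{proof}

\begin{definition}[Ascent property]
Let $x\in\Omega$ and $\beta,\delta>0$. The functional $x^*$ has property $A_k(\beta,\delta)$ on $\Omega$ at $x$ if, for any polyhedron $P$ with $\dim P\le k$ and any continuous $\omega:P\to\Omega\cap B_\delta(x)$ and $s:P\to[0,\beta\delta]$, there is a continuous $w:P\to\Omega$ such that
\begin{equation}\label{asc}
\beta\|w(t)-\omega(t)\|\le s(t)\le\ang{x^*,w(t)-\omega(t)}\qquad(t\in P).
\end{equation}
\end{definition}

\begin{theorem}[Primal characterization of normals]\label{primal}
\begin{enumerate}
\item If $\alpha>\beta$ and $x^*\notin N^{k,\alpha}_\Omega(u)$ for all $u\in\Omega\cap B_{2\delta}(x)$, then $x^*$ has property $A_k(\beta,\delta)$ at $x$.
\item If $x^*$ has property $A_k(\beta,\delta)$ at $x$, then $x^*\notin N^{k,\eps}_\Omega(u)$ for all $\eps<\beta$ and $u\in\Omega\cap B_\delta(x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
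(i) Fix $\beta'\in(\beta,\alpha)$ and $\eta>0$ with $1+(2k+4)\eta\le\beta'/\beta$. For $j=0,\ldots,k+1$, set
\begin{gather*}
a_j:=(j+1)\eta,\qquad b_j:=1+(k+1-j)\eta,\qquad R_j:=1+(k+3+j)\eta,\\
\mathcal G_j:=\{v\in X\mid\beta'\|v\|<R_j,\ \ang{x^*,v}>b_j\},\\
\mathcal H_j:=\mathcal G_j\cup\{v\in X\mid\beta'\|v\|<R_j,\ \beta'\|v\|-\ang{x^*,v}<a_j\}.
\end{gather*}
Let $P$, $\omega$ and $s$ be given. For $t\in P^+:=\{t\in P\mid s(t)>0\}$, put
\[
H_j(t):=\Omega\cap(\omega(t)+s(t)\mathcal H_j),\qquad G_j(t):=\Omega\cap(\omega(t)+s(t)\mathcal G_j).
\]
Writing $v=u-\omega(t)$, we see that this is the pair in Lemma~\ref{morse} for
\[
g(u):=b_js(t)-\ang{x^*,v},\qquad f(u):=\min\{g(u),\ \beta'\|v\|-\ang{x^*,v}-a_js(t)\}
\]
and $W:=\{u\mid\beta'\|v\|<R_js(t)\}$. The radius of $W$ is at most $s(t)/\beta\le\delta$, so $W\subset B_{2\delta}(x)$. On $[f<0\le g]$ we have $\beta'\|v\|<(a_j+b_j)s(t)$, and $a_j+b_j<R_j$. Hence, every cell of dimension at most $k$ in $(H_j(t),G_j(t))$ is $k$-removable in this pair.

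The sets $\mathcal H_j$ are bounded neighbourhoods of zero, and each defining inequality is strictly relaxed when $j$ increases. Consequently, there is a $\theta>0$ such that
\begin{equation}\label{close}
|s(t')-s(t)|+\|\omega(t')-\omega(t)\|\le\theta s(t)
\end{equation}
implies $\omega(t')\in H_0(t)$ and $(H_j(t'),G_j(t'))\subset(H_{j+1}(t),G_{j+1}(t))$ for $j\le k$. Triangulate $P^+$ so that \eqref{close} holds for any two points of one simplex. Pick $t_\sigma\in\sigma$, and apply Lemma~\ref{skel} to $\omega$, taking both pairs for a $j$-simplex $\sigma$ equal to $(H_j(t_\sigma),G_j(t_\sigma))$. This gives a continuous $w$ on $P^+$ with $w(t)\in G_{k+1}(t)$, which implies \eqref{asc}. Set $w:=\omega$ outside $P^+$. The first inequality in \eqref{asc} shows that $w$ is continuous on $P$.

(ii) Let $f=r-x^*$ with $\operatorname{lip}r(u)\le\eps$. Take $\eps'\in(\eps,\beta)$ and any $\rho\in(0,\delta)$ so small that $B_\rho(u)\subset B_\delta(x)$ and $r$ is $\eps'$-Lipschitz on $B_\rho(u)$. Put $c:=1-\eps'/\beta$ and $s_0:=\beta\rho/2$, and choose $\rho'\in(0,\rho/2)$ with $f<f(u)+cs_0$ on $B_{\rho'}(u)$. Let $\gamma$ be a $j$-cell, $j\le k$, in the pair $(H_{\rho'},G_{\rho'})$ at $u$. The set
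\[
\Sigma:=(D^j\times\{s_0\})\cup(\partial D^j\times[0,s_0])
\]
is a $j$-disc with boundary $\partial D^j\times\{0\}$. Take $P:=D^j\times[0,s_0]$ if $j<k$, and $P:=\Sigma$ if $j=k$. Apply the ascent property to $\omega(z,\tau):=\gamma(z)$ and $s(z,\tau):=\tau$. The resulting $w$ takes values in $H_\rho$, equals $\gamma$ where $\tau=0$, and satisfies $f(w)\le f(\omega)-cs$. Thus, $w(\Sigma)\subset G_\rho$, and $\gamma$ is $k$-removable in $(H_\rho,G_\rho)$.
\end{proof}

For convex sets and smooth manifolds, the higher orders add nothing.

\begin{corollary}\label{simple}
Let $x\in\Omega$.
\begin{enumerate}
\item If, near $x$, the set $\Omega$ is the image of a convex set under a $C^1$ diffeomorphism between open subsets of $X$, then $N^{k,\eps}_\Omega(x)=N^{0,\eps}_\Omega(x)$. If $\Omega$ itself is convex, this set is $\{x^*\mid\ang{x^*,u-x}\le\eps\|u-x\|\text{ for all }u\in\Omega\}$.
\item If $u+tv\in\Omega$ for all $(u,t)\in\Omega\times\R_+$ near $(x,0)$, then $\ang{x^*,v}\le\eps\|v\|$ for all $x^*\in N^{k,\eps}_\Omega(x)$.
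\end{enumerate}
\end{corollary}

\begin{proof}
Whenever $\ang{x^*,v}>\eps\|v\|$, one can choose $\beta>\eps$ and $\lambda>0$ with $\lambda\beta\|v\|<1<\lambda\ang{x^*,v}$. In case (ii), $w:=\omega+\lambda sv$ then verifies $A_k(\beta,\delta)$ for small $\delta$, and Theorem~\ref{primal}(ii) applies.

In case (i), let $\Psi$ be the diffeomorphism, $C$ the convex set, and $x=\Psi(c)$. If \eqref{FN} fails, there is a $c'\in C$ such that $v:=\Psi'(c)(c'-c)$ satisfies $\ang{x^*,v}>\eps\|v\|$. Set $z:=\Psi^{-1}(\omega)$ and $w:=\Psi(z+\lambda s(c'-z))$. Then $w-\omega=\lambda s(v+o(1))$ uniformly as $\delta\downarrow0$, and we conclude in the same way. The formula for convex sets follows by applying \eqref{FN} along segments.
\end{proof}

If $\dim X<\infty$, every interior vector of the Clarke tangent cone has the property in (ii); see \cite[Section~2.5]{Cla}. Hence, $\overline N{}^0_\Omega(x)\subset\overline N{}^k_\Omega(x)\subset N^C_\Omega(x)$ for epi-Lipschitz sets.

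\begin{example}\label{corner}
Let $\Omega:=\{(u_1,u_2)\in\R^2\mid u_2\ge-|u_1|\}$. The limiting normal cone at $0$ consists of the two rays spanned by $(\pm1,-1)$. If $x^*=(a,-1)$ with $|a|<1$, the set $\{u\in\Omega\mid\ang{x^*,u}>0\}$ has two components, joined in $\Omega$ by arbitrarily short paths through $0$. Thus, $0$ is a mountain pass point and $x^*\in N^{1,0}_\Omega(0)$.
\end{example}

\section{Generalized separation}\label{S3}

From now on, the order may also be $\infty$.

\begin{definition}[Separation and transversality of order $k$]
The collection $\{\Omega_1,\ldots,\Omega_n\}$ is
\begin{enumerate}
\item \emph{$k$-separated} at $\bx$ if, for any $\eps>0$, there exist $x_i\in\Omega_i\cap B_\eps(\bx)$ and $x_i^*\in N^{k,\eps}_{\Omega_i}(x_i)$ $(i=1,\ldots,n)$ satisfying \eqref{sep};
\item \emph{$k$-transversal} at $\bx$ if there are $\kappa,\delta>0$ such that, for any polyhedron $P$ with $\dim P\le k$ and any continuous $\omega:P\to\hO\cap B_\delta(\hat x)$ and $a:P\to X^{n-1}$ with $\|a-L\omega\|_\infty<\delta$, there is a continuous $w:P\to\hO$ with
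\begin{equation}\label{tr}
Lw(t)=a(t),\qquad\|w(t)-\omega(t)\|\le\kappa\|a(t)-L\omega(t)\|\qquad(t\in P).
\end{equation}
\end{enumerate}
\end{definition}

The equation in \eqref{tr} says that $w_n(t)$ belongs to $\bigcap_{i<n}(\Omega_i-a_i(t))\cap\Omega_n$. For $k=0$, property (ii) is the metric regularity of $L$ on $\hO$, that is, conventional transversality. For larger $k$, it asks that the intersection points depend continuously on $k$ parameters.

\begin{theorem}[Generalized separation]\label{GS}
Let $X$ be Asplund and $k\in\{0,1,\ldots,\infty\}$. If $\{\Omega_1,\ldots,\Omega_n\}$ is not $k$-transversal at $\bx$, then it is $k$-separated at $\bx$. The converse is true if at most one of the sets is nonconvex.
\end{theorem}

\begin{proof}
Suppose that the separation condition fails for $\eps=\alpha$. Call $x^*$ \emph{free for $i$} if $x^*\notin N^{k,\alpha}_{\Omega_i}(u)$ for all $u\in\Omega_i\cap B_\alpha(\bx)$. By rescaling,
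\begin{equation}\label{free}
\sum_{i=1}^nx_i^*=0,\quad\sum_{i=1}^n\|x_i^*\|\ge1\quad\Longrightarrow\quad x_i^*\text{ is free for }i\text{, for at least one }i .
\end{equation}
Put $\beta:=\alpha/2$ and $\kappa_0:=8/\beta$, and fix a polyhedron $P$ with $\dim P\le k$. By Theorem~\ref{primal}(i), a functional free for $i$ has property $A_{\dim P}(\beta,\beta)$ on $\Omega_i$ at $\bx$. We first establish a uniform estimate.

\smallskip
\noindent\emph{Claim.} Let $\omega\in C(P,\hO)$, $a\in C(P,X^{n-1})$, $\bar e:=\|a-L\omega\|_\infty$ and $Q:=\{t\mid a(t)=L\omega(t)\}$. If $\|\omega-\hat x\|_\infty+\kappa_0\bar e<\beta$, there is a $w\in C(P,\hO)$ with $Lw=a$, $w=\omega$ on $Q$, and $\|w-\omega\|_\infty\le\kappa_0\bar e$.

\smallskip
\noindent\emph{Step 1: separable reduction.} Let $\mathcal C_i$ be the set of mappings in $C(P,\Omega_i)$ equal to $\omega_i$ on $Q$. For a triple $(y,x^*,s)\in C(P,X)\times X^*\times C(P,\R)$ and $\eta\ge0$, consider the following system in the unknown $z\in\mathcal C_i$:
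\begin{equation}\label{sys}
\beta\|z(t)-y(t)\|-\eta\le s(t)\le\ang{x^*,z(t)-y(t)}+\eta\qquad(t\in P).
\end{equation}
We construct an increasing sequence $V_l\times Z_l$ in the family $\mathcal A$ of Lemma~\ref{Asp}(i). Let $V_1$ contain the values of all components of $\omega$ and $a$. Given $V_l\times Z_l$, choose a countable dense set of triples in $C(P,V_l)\times Z_l\times C(P,\R)$. For each chosen triple, each $i$ and each rational $\eta>0$ for which \eqref{sys} is solvable, select one solution, and require $V_{l+1}$ to contain its range. Let $V\times Z\in\mathcal A$ be the closure of the union. Then:

\begin{quote}
(R) If $y\in C(P,V)$, $x^*\in Z$, and \eqref{sys} is solvable with $\eta=0$, then, for every $\eta>0$, it has a solution with values in $V$.
\end{quote}

Indeed, the chosen triples are dense in $C(P,V)\times Z\times C(P,\R)$, as partitions of unity show. Fix a rational $\eta'\in(0,\eta)$. For chosen triples close to the given one, \eqref{sys} is solvable with $\eta'$. The selected solutions are uniformly bounded, by the first inequality in \eqref{sys}. For a close enough triple, the selected solution therefore solves the given system with $\eta$.

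\smallskip
\noindent\emph{Step 2: proof of the claim.} Identify $V^*$ with $Z$, and take a norm $|\cdot|$ on $V^{n-1}$ as in Lemma~\ref{Asp}(ii). On the complete space $\mathcal M:=\prod_i(\mathcal C_i\cap C(P,V))$, define
\[
\Phi(w):=\max_{t\in P}|Lw(t)-a(t)|.
\]
Since $\Phi(\omega)\le2\bar e$, the Ekeland principle with slope $\beta/4$ gives a $w\in\mathcal M$ with $\|w-\omega\|_\infty\le\kappa_0\bar e$ and
\begin{equation}\label{ek}
\Phi(w')\ge\Phi(w)-\tfrac\beta4\|w'-w\|_\infty\qquad(w'\in\mathcal M).
\end{equation}
In particular, $\|w-\hat x\|_\infty<\beta$. It remains to show that $\Phi(w)=0$.

Suppose not. The compact set $P_1:=\{t\mid|Lw(t)-a(t)|\ge\Phi(w)/2\}$ misses $Q$. For $t\in P_1$, let $\xi(t)\in Z^n$ be the negative of the derivative of $u\mapsto|Lu-a(t)|$ at $w(t)$. It is continuous in $t$. Its components sum to zero because $L$ vanishes on the diagonal, and $\sum_i\|\xi_i(t)\|\ge1$ because $|\cdot|\ge\|\cdot\|$.

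By \eqref{free} and compactness, there are indices $i_1,\ldots,i_N$, functionals $z_l^*\in Z$ free for $i_l$, and continuous functions $\chi_l:P\to[0,1]$ vanishing on $Q$, with the following properties: $\sum_l\chi_l\le1$ on $P$, equality holds on $P_1$, and
\[
\|\xi_{i_l}(t)-z_l^*\|\le\beta/2\qquad\text{whenever }t\in P_1\text{ and }\chi_l(t)>0 .
\]
For small $\tau>0$, we modify $w$ in $N$ steps. At step $l$, let $y$ be the current $i_l$-th component. The ascent property solves \eqref{sys} for $(y,z_l^*,\tau\chi_l)$ with $\eta=0$; the solution lies in $\mathcal C_{i_l}$ because $\chi_l=0$ on $Q$. By (R), we can replace $y$ with a mapping $y+v_l\in\mathcal C_{i_l}\cap C(P,V)$ such that
\[
\beta\|v_l(t)\|\le\tau\chi_l(t)+\tau^2,\qquad\ang{z_l^*,v_l(t)}\ge\tau\chi_l(t)-\tau^2 .
\]
For small $\tau$ all components stay in $B_\beta(\bx)$, so each step is legitimate. The result $w^\tau\in\mathcal M$ satisfies $\|w^\tau-w\|_\infty\le\tau/\beta+O(\tau^2)$ and, uniformly on $P_1$,
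\[
\ang{\xi(t),w^\tau(t)-w(t)}=\sum_{l=1}^N\ang{\xi_{i_l}(t),v_l(t)}\ge\frac\tau2-O(\tau^2).
\]
The first-order expansion of a $C^1$ function is uniform over a compact set of base points. Outside $P_1$, we have $|Lw^\tau(t)-a(t)|\le\Phi(w)/2+O(\tau)$. Hence, $\Phi(w^\tau)\le\Phi(w)-\tau/2+o(\tau)$. But \eqref{ek} gives $\Phi(w^\tau)\ge\Phi(w)-\tau/4-O(\tau^2)$. This contradiction proves the claim.

\smallskip
\noindent\emph{Step 3: the pointwise estimate.} Put $\delta:=\beta/(1+\kappa_0)$, and let $\omega$ and $a$ be as in the definition of $k$-transversality. Set $e(t):=\|a(t)-L\omega(t)\|$ and $\bar e:=\max e$. Let $a^j(t)$ be the point of the segment $[L\omega(t),a(t)]$ at distance $\min\{e(t),2^{-j}\bar e\}$ from $a(t)$. These mappings are continuous, $a^0=L\omega$, $a^j\to a$ and $\|a^j-a^{j-1}\|_\infty\le2^{-j}\bar e$. Moreover, $a^j(t)=a^{j-1}(t)$ when $e(t)\le2^{-j}\bar e$.

Starting from $w^0:=\omega$, the claim yields $w^j\in C(P,\hO)$ with $Lw^j=a^j$, $\|w^j-w^{j-1}\|_\infty\le\kappa_02^{-j}\bar e$, and $w^j(t)=w^{j-1}(t)$ when $e(t)\le2^{-j}\bar e$. The choice of $\delta$ ensures its hypothesis at every stage. The uniform limit $w$ satisfies $Lw=a$ and
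\[
\|w(t)-\omega(t)\|\le\kappa_0\sum_{j:\ 2^{-j}\bar e<e(t)}2^{-j}\bar e\le2\kappa_0e(t).
\]
Since $\delta$ and $\kappa:=2\kappa_0$ do not depend on $P$, the collection is $k$-transversal.

\smallskip
\noindent\emph{The converse.} Let the collection be $k$-transversal with constants $\kappa,\delta$, and let $\Omega_i$ be convex for $i\ne p$. Suppose that $x_i$ and $x_i^*$ satisfy the separation condition with $\eps<\min\{\delta,1/(8n\kappa)\}$. Choose $v\in X^n$ with $\|v\|\le1$ and $\sum_i\ang{x_i^*,v_i}=1/2$. Let $\dim P\le k$, let $\omega_p:P\to\Omega_p$ be continuous with values close to $x_p$, and let $s\ge0$ be a small continuous function. Put $\omega_i:=x_i$ for $i\ne p$, and $a:=L(\omega+4sv)$.

The mapping $w$ in \eqref{tr} satisfies $\|w-\omega\|\le8\kappa s$, and all components of $w-\omega-4sv$ are equal. Therefore, $\sum_i\ang{x_i^*,w_i-\omega_i}=2s$. By Corollary~\ref{simple}(i), each term with $i\ne p$ is at most $8\kappa\eps s$, so $\ang{x_p^*,w_p-\omega_p}\ge s$. Thus, for some $\delta'>0$, the functional $x_p^*$ has property $A_j(1/(8\kappa),\delta')$ at $x_p$ for every finite $j\le k$. By Theorem~\ref{primal}(ii), $x_p^*\notin N^{k,\eps}_{\Omega_p}(x_p)$, a contradiction.
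\end{proof}

\begin{remark}
Let $F:X\rightrightarrows Y$ be a closed-graph mapping between Asplund spaces and $\bar y\in F(\bx)$. For the pair $\{\operatorname{gph}F,\,X\times\{\bar y\}\}$, Theorem~\ref{GS} is an equivalence. If the pair is not $k$-separated and $\dim Y\le k<\infty$, take for $P$ a small closed ball around $\bar y$, a constant $\omega$, and $a(y):=(0,y-\bar y)$. Then \eqref{tr} gives a continuous selection $x(\cdot)$ of $F^{-1}$ with $\|x(y)-\bx\|\le\kappa\|y-\bar y\|$. This is a Bartle--Graves type theorem without convexity assumptions; cf.\ \cite{Don}.
\end{remark}

\section{Extremal principle for continuous deformations}\label{S4}

Transversality of order $m-1$ is enough to make an intersection withstand deformations of rank $m$. The proof uses the Ekeland principle on a space of mappings, a device familiar from the mountain pass theorem; see \cite{AE}.

\begin{lemma}[Coincidence]\label{coin}
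Let $m\in\{0,1,\ldots,\infty\}$, and let the collection be $\max\{m-1,0\}$-transversal at $\bx$ with constants $\kappa,\delta$. Let $\hat u\in\hO$ and $\eta\in(0,\delta/4)$ be such that $M:=\hO\cap\overline B_{15\kappa\eta}(\hat u)\subset B_\delta(\hat x)$. Let $b:M\to X^{n-1}$ be continuous with $\|b(u)\|\le\eta$ on $M$. Suppose that $b(M)$ has affine dimension at most $m$ if $m<\infty$, and is relatively compact if $m=\infty$. Then $L(u-\hat u)=b(u)$ for some $u\in M$.
\end{lemma}

\begin{proof}
Let first $m<\infty$. If $b$ is constant, use \eqref{tr} with a one-point $P$. Otherwise, let $E$ be the affine hull of $b(M)$, $b_0:=b(\hat u)$ and $E_0:=E-b_0$. The unit sphere $S$ of $E_0$ is a polyhedron of dimension at most $m-1$. Suppose that $F(u):=L(u-\hat u)-b(u)$ has no zeros in $M$.

Consider the closed set of those $\gamma\in C(S,M)$ for which $L(\gamma-\hat u)$ takes values in $E$. On this set, the homotopy class of $F\circ\gamma:S\to E_0\setminus\{0\}$ is locally constant, since $F\circ\gamma$ depends continuously on $\gamma$ in the supremum norm. Hence, the subset $\Gamma$ on which $F\circ\gamma$ is not null-homotopic is complete and relatively open.

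Transversality gives a $\gamma_0\in C(S,\hO)$ with $L(\gamma_0(t)-\hat u)=b_0+3\eta t$ and $\|\gamma_0-\hat u\|_\infty\le4\kappa\eta$. Since $\|F(\gamma_0(t))-3\eta t\|\le2\eta$, the mapping $F\circ\gamma_0$ is homotopic to the inclusion of $S$ in $E_0\setminus\{0\}$. By Brouwer's theorem, $\gamma_0\in\Gamma$.

Fix $v\in S$ and a functional $\ell$ of norm one with $\ell(v)=1$, and put
\[
\Psi(\gamma):=\max_{t\in S}\ell\bigl(L(\gamma(t)-\hat u)\bigr)\qquad(\gamma\in\Gamma).
\]
The image of $F\circ\gamma$ cannot lie in the convex set $\{z\in E_0\mid\ell(z)<0\}$, so $\Psi\ge-\eta$ on $\Gamma$. Also, $\Psi(\gamma_0)\le4\eta$. The Ekeland principle with slope $1/(2\kappa)$ gives a $\gamma\in\Gamma$ with $\|\gamma-\gamma_0\|_\infty\le10\kappa\eta$, and thus $\|\gamma-\hat u\|_\infty\le14\kappa\eta$. For small $\tau>0$, transversality gives a $\gamma'$ with $L\gamma'=L\gamma-\tau v$ and $\|\gamma'-\gamma\|_\infty\le\kappa\tau$. If $\tau$ is small enough, then $\gamma'\in\Gamma$, and
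\[
\Psi(\gamma')=\Psi(\gamma)-\tau<\Psi(\gamma)-\frac{1}{2\kappa}\|\gamma'-\gamma\|_\infty .
\]
This contradicts the choice of $\gamma$.

Now let $m=\infty$. The closed convex hull $K$ of $b(M)$ is compact, so there is a topological embedding $\iota:K\to[0,1]^{\N}$. By Dugundji's theorem \cite{Dug}, $\iota^{-1}$ extends to a continuous $a:[0,1]^\N\to K$. Put $a^0:=0$ and $a^j(t):=a(t_1,\ldots,t_{N_j},0,0,\ldots)$, where $N_1<N_2<\cdots$ are chosen so that $\|a^j-a\|_\infty\le2^{-j}\eta$. Starting from $w^0:=\hat u$, apply transversality successively on the cubes $[0,1]^{N_j}$. We obtain continuous $w^j:[0,1]^\N\to M$, depending only on the first $N_j$ coordinates, with
\[
L(w^j-\hat u)=a^j,\qquad\|w^j-w^{j-1}\|_\infty\le3\cdot2^{-j}\kappa\eta .
\]
Their uniform limit $w$ satisfies $L(w-\hat u)=a$. By Schauder's theorem, $b\circ w\circ\iota:K\to K$ has a fixed point $y$. For $u:=w(\iota(y))$, we get $L(u-\hat u)=y=b(u)$.
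\end{proof}

\begin{theorem}[Extremal principle: continuous deformations]\label{main}
Let $\Omega_1,\ldots,\Omega_n$ be closed subsets of an Asplund space, $\bx\in\bigcap_{i=1}^n\Omega_i$, $m\in\{0,1,\ldots,\infty\}$ and $k:=\max\{m-1,0\}$. Suppose that $\{\Omega_1,\ldots,\Omega_n\}$ is approximately $m$-stationary (in particular, $m$-extremal) at $\bx$. Then, for any $\eps>0$, there exist $x_i\in\Omega_i\cap B_\eps(\bx)$ and $x_i^*\in N^{k,\eps}_{\Omega_i}(x_i)$ $(i=1,\ldots,n)$ such that
\[
\sum_{i=1}^nx_i^*=0\qquad\text{and}\qquad\sum_{i=1}^n\|x_i^*\|=1 .
\]
\end{theorem}

\begin{proof}
Otherwise, by Theorem~\ref{GS}, the collection is $k$-transversal with some constants $\kappa,\delta$. Take $\rho$, $x_i$ and $h$ from Definition~\ref{DE}(ii) for a small $\eps>0$. Put
\[
\hat u:=(x_1,\ldots,x_n),\qquad\eta:=2\eps\rho,\qquad b(u):=L(u-h(u)).
\]
If $\eps$ is small enough, Lemma~\ref{coin} applies and $(1+30\kappa)\eps<1$. We obtain a $u\in\hO$ with $\|u-\hat u\|\le30\kappa\eps\rho$ and $L(h(u)-\hat u)=0$. The vectors $h_i(u_i)-x_i$ therefore coincide, and their norm is at most $(1+30\kappa)\eps\rho<\rho$. This contradicts $\bigcap_i(h_i(\Omega_i)-x_i)\cap(\rho\B)=\emptyset$.
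\end{proof}

In finite dimensions, we can pass to the limit as $\eps\downarrow0$.

\begin{corollary}[Exact extremal principle]
Let $X=\R^d$. Suppose that, for some $\rho>0$, there are continuous mappings $h_i:\Omega_i\to\R^d$, uniformly as close to the identity as desired, with $\bigcap_{i=1}^nh_i(\Omega_i)\cap B_\rho(\bx)=\emptyset$. Then \eqref{sep} holds for some $x_i^*\in\overline N{}^{k}_{\Omega_i}(\bx)$, where $k=(n-1)d-1$.
\end{corollary}

The next example shows that the order in Theorem~\ref{main} is optimal, even for $C^\infty$ diffeomorphisms. For $m=2$, one set is a line in $\R^3$, and the other is the complement of a sequence of helical tubes around it. This case is in the spirit of Bressan's example \cite{Bre}.

\begin{example}[The order cannot be lowered]\label{sharp}
Let $2\le m<\infty$ and $p:=m-1$. We construct a pair in the Euclidean space $X:=\R^m\times\R^p$ which is $m$-extremal but not $(m-2)$-separated at $0$.

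\emph{The sets.} Let $\mathbb T:=\R^p/\mathbb Z^p$ with its flat distance $d$, and write $[y]$ for the class of $y$. The torus embeds smoothly in $\R^{p+1}$; fix an embedding $q:\mathbb T\to\{x\in\R^m\mid1<\|x\|<2\}$. Take a tubular neighbourhood $W$ of $q(\mathbb T)$ inside this shell and a smooth $\theta:W\to\mathbb T$ with $\theta\circ q=\mathrm{id}$. Take also a smooth $\mu:\R^m\to[0,1/4]$ which has compact support in $W$ and is positive on $q(\mathbb T)$. Let $C$ bound $\|\mu'\|+\|\theta'\|$ on this support, and fix $j_0$ with $2^{-j_0}C\le1/2$. Define
\[
\psi_j(x,y):=4^{-j}\max\bigl\{0,\ \mu(2^jx)-d([4^jy],\theta(2^jx))\bigr\}
\]
if $2^jx\in W$, and $\psi_j(x,y):=0$ otherwise. This function is $2^{-j}C$-Lipschitz in $x$ and $1$-Lipschitz in $y$. The supports are disjoint, so $\psi:=\sum_{j\ge j_0}\psi_j$ is Lipschitz. Put
\[
\Omega_1:=\{z\in X\mid\psi(z)=0\},\qquad\Omega_2:=\{0\}\times\R^p\subset\Omega_1,\qquad U:=X\setminus\Omega_1 .
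\]
The diffeomorphism $h_2(x,y):=(x+2^{-j}q([4^jy]),y)$ maps $\Omega_2$ into $U$. Together with $h_1:=\mathrm{id}$, it is a deformation of rank at most $m$ and size at most $2^{1-j}$. Thus, the pair is $m$-extremal with $\rho=+\infty$.

\emph{A retraction.} For fixed $x$, the section of $U$ is a disjoint union of open balls in $\R^p$. For $z\in U$, the value $\psi(z)$ is the distance from $z$ to the boundary of its ball. Let $\varrho(z)$ be the distance to the centre. The centres form a closed submanifold $\Sigma$ of $U$ of codimension $p$. On $U\setminus\Sigma$, let $\nu(z)\in\R^p$ be the unit vector pointing away from the centre. There $\psi$ and $\varrho$ are smooth, $\nabla_y\varrho=-\nabla_y\psi=\nu$, and $\|\nabla_x\psi\|,\|\nabla_x\varrho\|\le1/2$.

Given a unit vector $v\in\R^m$, consider $\dot z=\psi(z)(v,\nu(z))$ on $U\setminus\Sigma$. Along trajectories, $\varrho$ increases and $-\frac32\psi\le\dot\psi\le-\frac12\psi$. Hence, the trajectories exist for all positive times, have length at most $3\psi(z(0))$, and converge uniformly to points of $\Omega_1$. Their limits, together with the identity on $\Omega_1$, define a continuous retraction $\Pi:X\setminus\Sigma\to\Omega_1$ with $\|\Pi(z)-z\|\le3\psi(z)$.

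\emph{Normals of order $m-2$.} We claim that, for all $z\in\Omega_1$,
\begin{equation}\label{bound}
(\xi,\zeta)\in N^{m-2,\eps}_{\Omega_1}(z)\quad\Longrightarrow\quad\|\xi\|\le\|\zeta\|+\sqrt2\,\eps .
\end{equation}
Suppose that the inequality fails, and let $f=r-(\xi,\zeta)$ with $\operatorname{lip}r(z)\le\eps$. With $v:=\xi/\|\xi\|$, the function $f$ decreases along the trajectories near $z$, so $f\circ\Pi\le f$ near $z$. By Corollary~\ref{simple}(i), $z$ is $(m-2)$-regular for $f$ on the whole space $X$.

A small cell in $\Omega_1$, as in Definition~\ref{DN}, can therefore be removed within a small ball of $X$. The removal is a mapping $\Lambda$, either a homotopy or a filling disc, whose domain has dimension at most $m-2<p$. By general position, we can perturb $\Lambda$ on the open set $\Lambda^{-1}(U)$ so that it misses $\Sigma$. We make the perturbation pointwise smaller than the distance to $\Omega_1$, which preserves continuity. We also make it so small that the image stays in the ball and the filling disc stays in $\{f<f(z)\}$. Composing with $\Pi$ now removes the cell within a small neighbourhood of $z$ in $\Omega_1$. Thus, $z$ is $(m-2)$-regular for $f$ on $\Omega_1$, which proves \eqref{bound}.

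Every $\eps$-normal $(\xi,\zeta)$ to $\Omega_2$, of any order, satisfies $\|\zeta\|\le\eps$. Together with \eqref{bound}, this rules out \eqref{sep} for $\eps\le1/10$.

\emph{Clarke normals.} They do not separate the pair either, since $\|\xi\|\le\|\zeta\|/2$ for all $z=(x,y)\in\Omega_1$ and $(\xi,\zeta)\in N^C_{\Omega_1}(z)$. To see this, note that the distance to $\Omega_1$ is at most $\psi$. If $x=0$, the Lipschitz constants of $\psi$ in $x$ tend to zero near $z$, so every $(v,0)$ is a Clarke tangent. Any other boundary point lies in the support of some $\psi_j$. If $\mu(2^jx)>0$, the boundary is smooth there, and the bound follows from the gradient estimates above. If $\mu(2^jx)=0$, then $\mu'(2^jx)=0$, and every vector $(v,2^{-j}\theta'(2^jx)v)$ is a Clarke tangent.
\end{example}

\begin{remark}
\begin{enumerate}
\item For $m=0$, Theorem~\ref{main} is Theorem~\ref{EP} with approximate stationarity as the hypothesis. Consequently, the theorem as a whole holds only in Asplund spaces.
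\item Compactness of the deformations cannot be dropped. If $\dim X=\infty$, the closed unit ball retracts onto its sphere \cite{Dug}. Rescaling and extending by the identity gives arbitrarily small deformations of $\Omega_1:=X$ that miss $\Omega_2:=\{0\}$. Yet all $\eps$-normals to $X$, of any order, have norm at most $\eps$.
\item For $m\ge2$, the conclusion of Theorem~\ref{main} does not imply its hypothesis. The set in Example~\ref{corner} and the line $u_2=0$ are $1$-separated at $0$. If they were approximately $m$-stationary, so would be the line and one of the two half-planes forming the set. This is excluded by Theorem~\ref{main} and Corollary~\ref{simple}.
\end{enumerate}
\end{remark}

We finish with an application to the problem
\begin{equation}\label{P}\tag{$P$}
\text{minimize }\ \varphi_0(u)\quad\text{subject to }\ u\in C,\quad\varphi(u)\in\Omega .
\end{equation}
Here $C$ is a closed convex subset of an Asplund space $E$, $\varphi_0:E\to\R$, $\varphi:E\to\R^d$, and $\Omega\subset\R^d$ is closed. Halkin's multiplier rule \cite{Hal} needs differentiability only at the solution, but concerns equality and inequality constraints. The standard rules for arbitrary closed $\Omega$ use strict differentiability or generalized derivatives collected from nearby points. Theorem~\ref{main} allows Halkin's assumptions and an arbitrary closed $\Omega$ at the same time.

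\begin{corollary}[Multiplier rule]
Let $\bar u$ be a local solution of \eqref{P}. Suppose that $\varphi$ is continuous near $\bar u$, and that $\varphi_0$ and $\varphi$ are Fr\'echet differentiable at $\bar u$. Then there exist $\lambda_0\ge0$ and $\lambda\in\overline N{}^{d-1}_\Omega(\varphi(\bar u))$, not both zero, such that
\[
\ang{\lambda_0\varphi_0'(\bar u)+\varphi'(\bar u)^*\lambda,\ u-\bar u}\ge0\qquad\text{for all }u\in C .
\]
\end{corollary}

\begin{proof}
We may assume that $\bar u$, $\varphi(\bar u)$ and $\varphi_0(\bar u)$ are zero. Put $A:=\varphi'(0)$, $A_0:=\varphi_0'(0)$ and
\[
\Omega_1:=E\times\Omega\times(-\infty,0],\qquad\Omega_2:=\{(u,Au,A_0u)\mid u\in C\}.
\]
For small $\rho>0$, choose a positive $\eta=o(\rho)$ bounding $\|\varphi-A\|$ and $|\varphi_0-A_0|$ on $\overline B_\rho(0)$. Let $\pi$ be the radial retraction of $E$ onto this ball. The deformation
\[
h_1:=\mathrm{id},\qquad h_2(u,y,t):=(u,\ y+\varphi(\pi u)-A\pi u,\ t+2\eta)
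\]
has rank at most $d$ and size at most $2\eta$. A point of $\Omega_1\cap h_2(\Omega_2)\cap(\rho\B)$ would give a feasible $u$ with $\|u\|<\rho$ and $\varphi_0(u)\le-\eta$, contrary to local optimality. Thus, the pair is approximately $d$-stationary at $0$.

For each $\eps>0$, Theorem~\ref{main} provides $x_i\in\Omega_i\cap(\eps\B)$ and a functional $x^*=(u^*,\lambda,\lambda_0)$ of norm $1/2$ with $x^*\in N^{d-1,\eps}_{\Omega_1}(x_1)$ and $-x^*\in N^{d-1,\eps}_{\Omega_2}(x_2)$. By Corollary~\ref{simple},
\[
\|u^*\|\le\eps,\qquad\lambda_0\ge-\eps,\qquad\ang{x^*,z-x_2}\ge-\eps\|z-x_2\|\quad(z\in\Omega_2).
\]
Moreover, $\lambda\in N^{d-1,2\eps}_\Omega(y)$ for some $y\in\Omega$ with $\|y\|<\eps$. Otherwise, Theorem~\ref{primal}(i), applied in the middle coordinate, would give $x^*$ property $A_{d-1}(3\eps/2,\delta)$ on $\Omega_1$ at $x_1$ for some $\delta>0$, contradicting Theorem~\ref{primal}(ii). It remains to let $\eps\downarrow0$ along a sequence for which $(\lambda,\lambda_0)$ converges.
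\end{proof}

\end{document}
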